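# Sharp Limits of Sampled-data in Space Control of Scalar Semilinear Parabolic and Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semilinear parabolic and damped hyperbolic plants with unknown coefficients and distributed disturbances, controlled from finitely many point measurements. As in the model of Furtat and Gushchin, the leading coefficient has a known lower bound and no upper bound. A static law with smooth localized shapes is compared with all causal laws that work uniformly over the uncertainty class and tolerate small measurement errors.

For parabolic plants we find, for every sensor placement, the best decay rate and the best disturbance gain in a weighted $L_2$ norm. The static law approaches both. For hyperbolic plants, a shape based on Hardy's inequality admits arbitrarily large gains with displacement measurements alone. If the damping does not depend on the state and has a known bound on its time derivative, the best rate equals the worst-case rate of the uncontrolled string clamped at the sensors. If the reaction coefficient does not depend on time, we give an explicit necessary and sufficient condition for stabilization. For the full hyperbolic class with Dirichlet conditions and reaction coefficient in $[-r,r]$, the least number of sensors grows linearly in $r$, and we determine it asymptotically within a factor $\pi/2$.

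## I. Introduction

The subject of this paper is how well an uncertain diffusion process or string can be stabilized when its state is measured at a few points only.

Fridman and Blighovsky [2] treated semilinear parabolic plants by piecewise constant feedback, Wirtinger's inequality and linear matrix inequalities (LMIs). Disturbance attenuation and nodal or pointlike devices are studied in [3]–[5], and a modal design is given in [6]. The observer of [7] imposes the measured values as interior Dirichlet conditions, so the eigenvalues of the resulting subdomains govern its rate. For damped wave equations, [8] uses modes, averages or the state on a subdomain, and uses nodal values when the damping is strong. Sufficient conditions for waves under point measurements are obtained in [9].

Furtat and Gushchin [1] allow general actuator shapes for both types of plant. Their two theorems give exponential estimates when certain LMIs are feasible. These estimates contain a residual term produced by the shapes, which remains when the disturbance vanishes. Their hyperbolic LMIs are infeasible for large convection, however many sensors are used. The conditions in all these works are only sufficient.

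For the plants of [1] we prove the following.

1. In the parabolic case, one explicit number $\Lambda$ determines stabilizability, the best rate and the best weighted disturbance gain. No residual term appears.
2. In the hyperbolic case, finitely many sensors suffice for any parameter bounds. The conditions are exact when the reaction coefficient is independent of time, or when the damping is independent of the state and has a known bound on its time derivative.
3. Under Dirichlet conditions, a time-varying reaction coefficient of large size $r$ requires of order $r$ sensors in the hyperbolic case, against order $\sqrt r$ in the parabolic case.

The necessity statements concern the notion of stabilization in Section II-B, which includes small measurement errors. They use the absence of an upper bound on the leading coefficient.

Section II states the problem and Section III introduces the law. Sections IV and V contain the two theorems. Section VI treats well-posedness, Section VII gives examples, and Section VIII concludes.

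*Notation.* Subscripts $x,t$ denote partial derivatives, and $s_+=\max\{s,0\}$. Constants $C$ may depend on the known bounds, the sensor positions, and the rates and auxiliary parameters fixed in a proof. They do not depend on the plant, the gain or the shapes. Constants $C_T$ may also depend on $T$.

## II. Problem formulation

### A. Models

On $[0,l]$ we consider the equations

$$z_t=(a_1(x)z_x)_x+a_2(x)z_x+\phi(z,x,t)z+u+f, \tag{1}$$

$$z_{tt}=(a_1(x)z_x)_x+a_2(x)z_x+\phi(z,x,t)z-b(z,x,t)z_t+u+f, \tag{2}$$

with one of the boundary conditions

$$z(0,t)=z(l,t)=0, \tag{3}$$

$$z_x(0,t)=\gamma z(0,t),\qquad z(l,t)=0. \tag{4}$$

Here $u$ is the control and $f\in C([0,\infty);L_2)$ is a disturbance. The number $\gamma\ge0$ and the $\mathcal C^1$ coefficients are unknown. Only the bounds

$$a_1\ge\underline a_1>0,\qquad \underline a_2\le a_2\le\overline a_2,\qquad \underline\phi\le\phi\le\overline\phi,\qquad 0<\underline b\le b\le\overline b$$

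are known. All such plants form the *full class*. Put $c=\max\{|\underline a_2|,|\overline a_2|\}$ and $r=(\overline\phi-\underline\phi)/2$.

The weight $\rho(x)=\exp\int_0^x a_2/a_1$ makes the spatial operator symmetric. We write

$$\langle z,v\rangle=\int_0^l\rho zv\,dx,\qquad \mathcal E(z,v)=\int_0^l\rho a_1z_xv_x\,dx+\gamma a_1(0)z(0)v(0),$$

with $\|z\|^2=\langle z,z\rangle$ and $\mathcal E(z)=\mathcal E(z,z)$. The boundary term is absent under (3). Since $|\ln\rho|\le cl/\underline a_1$, the norm $\|\cdot\|$ is equivalent to the $L_2$ norm uniformly over the class.

Let $\mathcal V$ consist of the $H^1$ functions vanishing at $l$, and also at $0$ under (3). On this space $\|z\|^2\le C\mathcal E(z)$. The size of the state is

$$Z=\|z\|\ \text{ for (1)},\qquad Z=(\mathcal E(z)+\|z_t\|^2)^{1/2}\ \text{ for (2)}.$$

### B. Objective

The sensors are at $0<\bar x_1<\dots<\bar x_N<l$. Set $\bar x_0=0$ and $\bar x_{N+1}=l$. The *gaps* $[\bar x_j,\bar x_{j+1}]$ have lengths $h_j$, and $h=\max_jh_j$. The measurements are

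$$y_j(t)=z(\bar x_j,t)+\nu_j(t),$$

with continuous errors $\nu_j$.

A *control law* is any causal map from $y$ to $u$. It may be nonlinear, dynamic and time-varying, and it may act on all of $[0,l]$. It *has rate* $\delta>0$ on a class of plants if closed-loop solutions exist and all of them satisfy

$$Z(t)\le Me^{-\delta t}Z(0)+G\sup_{[0,t]}\|f\|+\chi\Big(\sup_{[0,t]}|\nu|\Big). \tag{5}$$

Here $M$, $G$ and the nondecreasing function $\chi$, with $\chi(0)=\chi(0+)=0$, are common to the class. The full class is meant unless another is named. We seek the attainable rates.

The answers use the functions

$$H(\xi)=\frac{\max\{0,\ \xi^2-\underline a_2\xi,\ \xi^2-\overline a_2\xi\}}{\underline a_1},\qquad L(\lambda)=\int_{-\infty}^{\infty}\frac{d\xi}{\lambda+H(\xi)}.$$

Let $L_j=L$ for $j=0,\dots,N$, except that under (4) the integral defining $L_0$ is taken over $(0,\infty)$. Each $L_j$ decreases continuously and strictly from $\infty$ to $0$ on $\lambda>0$. Define

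$$\Lambda=\max\{\lambda>0:\ h_j\le L_j(\lambda),\ j=0,\dots,N\}. \tag{6}$$

For $c=0$ and conditions (3), this is the familiar Wirtinger constant $\underline a_1\pi^2/h^2$.

## III. Control law design

We use a law from the family of [1, Example 1]:

$$u(x,t)=-\sum_{j=1}^Nq_j(x)y_j(t),\qquad q_j=K\varphi^j,\quad K>0. \tag{7}$$

The shapes are of class $\mathcal C^1$, with $0\le\varphi^j\le1$ and $\varphi^j(\bar x_j)=1$. They vanish outside $I_j=[\bar x_j-d,\bar x_j+d]$, where $2d<\min_jh_j$. Put

$$k=\min_j\int q_j\,dx,\qquad \eta=\max_{j,x}|x-\bar x_j|\,q_j(x),$$

$$\kappa=e^{2ch/\underline a_1}/\underline a_1,\qquad \varepsilon^2=2h\kappa\,(\underline a_1/k+d).$$

Let $\varphi(s)=\cos^2(\pi s/2)$ for $|s|\le1$, and $\varphi(s)=0$ otherwise.

*Example 1.* Take $\varphi^j(x)=\varphi((x-\bar x_j)/d)$ with $d=K^{-2/3}$. Then $k=Kd$ and $\eta\le Kd$. Hence $\varepsilon\to0$ and $\eta d\to0$ as $K\to\infty$.

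*Example 2.* For $\eta_0>0$ take

$$\varphi^j(x)=\frac{\varphi((x-\bar x_j)/d)}{\sqrt{1+K^2(x-\bar x_j)^2/\eta_0^2}}. \tag{8}$$

Then $\eta\le\eta_0$ for every $K$. Since $\varphi\ge1/2$ on $[-1/2,1/2]$, we also have $k\ge\eta_0\operatorname{arsinh}(Kd/(2\eta_0))$. Thus $\varepsilon$ and $\eta$ are both as small as desired if $d,\eta_0$ are small and $K$ is then large.

*Remark 1.* The hyperbolic proofs need large $k$ together with small $\eta$. Rescaling a fixed bump cannot give this, because $\eta/k$ stays constant. Shape (8) gives it because $1/|x|$ is not integrable. That such a potential acts as a wall in one dimension is known in quantum mechanics [10].

## IV. Main result for a parabolic type system (1)

Put $q=\sum_jq_j$ and $\mathcal E_q(z)=\mathcal E(z)+\langle qz,z\rangle$. Under (7), the input of either plant is

$$u+f=-qz+Rz+g,\qquad Rz=\sum_jq_j\,(z-z(\bar x_j)),\qquad g=f-\sum_jq_j\nu_j. \tag{9}$$

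Note that $\|g\|\le\|f\|+CK|\nu|$.

**Theorem 1.** *Consider the full class (1) under (3) or (4), with any sensor placement.*

*(a) Suppose that $\kappa\eta d<2$ and*

$$\delta:=\frac{1-\kappa\eta d/2}{(\Lambda^{-1/2}+\sqrt2\,\varepsilon)^2}-\overline\phi>0.$$

*Then law (7) satisfies (5) with $M=1$, $G=1/\delta$ and a linear $\chi$. In Example 1, $\delta\to\Lambda-\overline\phi$ as $K\to\infty$.*

*(b) Every control law with rate $\delta$ satisfies $\delta\le\Lambda-\overline\phi$ and $G\ge1/(\Lambda-\overline\phi)$.*

*Hence a law with a positive rate exists if and only if $\Lambda>\overline\phi$.*

Three lemmas precede the proof. The first uses the classical Riccati comparison for the distance between zeros [11, Ch. XI].

**Lemma 1.** *Let $\mathcal V_0=\{z\in\mathcal V: z(\bar x_1)=\dots=z(\bar x_N)=0\}$. Then $\mathcal E(z)\ge\Lambda\|z\|^2$ on $\mathcal V_0$.*

*Proof.* Let $\mu>0$ be the first eigenvalue of $\mathcal E$ on gap $j$, with zero values at the sensors. Let $\psi$ be its eigenfunction, positive inside the gap. The function $\xi=-a_1\psi'/\psi$ satisfies

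$$\xi'=\mu+(\xi^2-a_2\xi)/a_1\le\mu+H(\xi).$$

It tends to $+\infty$ at the right end. At the left end it tends to $-\infty$, except in the first gap under (4), where $\xi(0)\le0$. Dividing by $\mu+H(\xi)$ and integrating gives $L_j(\mu)\le h_j\le L_j(\Lambda)$. So $\mu\ge\Lambda$, and we sum over the gaps. ∎

**Lemma 2.** *Let a law have rate $\delta$.*

*(i) Every solution of the plant with $u=0$ satisfies (5) with $\nu_j=-z(\bar x_j,\cdot)$.*

*(ii) Let $\lambda>\Lambda$ and let $\phi=\phi(t)$ be admissible. For plant (1), the solutions of $\dot X+(\lambda-\phi)X=f_0$, with $f_0$ constant, satisfy*

$$|X(t)|\le Me^{-\delta t}|X(0)|+G|f_0|.$$

*For plant (2) and a constant $b\in[\underline b,\overline b]$, the solutions of*

$$\ddot X+b\dot X+(\lambda-\phi)X=0 \tag{10}$$

*satisfy $|X|+|\dot X|=O(e^{-\delta t})$. Only plants with these $\phi$ and $b$ are used.*

*Proof.* (i) With zero initial state, disturbance and errors, (5) forces $z=0$ and hence $u=0$. So the law maps $y=0$ to $u=0$. The stated errors make $y=0$, so an uncontrolled solution is a closed-loop solution.

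(ii) We construct eigenfunctions that are almost invisible to the sensors. With $\theta=1/a_1$ and $\zeta=a_1\psi'$, the eigenvalue equation reads

$$\psi'=\theta\zeta,\qquad \zeta'=-a_2\theta\zeta-\mu\psi. \tag{11}$$

This system, and $\rho=\exp\int a_2\theta$, make sense for piecewise constant coefficients with $0\le\theta\le1/\underline a_1$.

Choose $j$ with $L_j(\lambda)<h_j$ and put $J=(\bar x_j,\bar x_j+L_j(\lambda))$. Call the case of $j=0$ under (4) exceptional. On $J$, let $\xi$ be the solution of $\xi'=\lambda+H(\xi)$ that increases from $-\infty$ to $+\infty$, or from $0$ to $+\infty$ in the exceptional case. Choose the coefficients as follows:

- in $J$, set $a_2=\overline a_2$ where $\xi<0$ and $a_2=\underline a_2$ where $\xi\ge0$;
- in $J$, set $\theta=1/\underline a_1$ where $H(\xi)>0$ and $\theta=0$ elsewhere;
- outside $J$, set $\theta=0$ and $a_2=\underline a_2$.

Solve (11) with $(\psi,\zeta)(0)=(0,1)$, or $(1,0)$ in the exceptional case. For $\mu=\lambda$, the functions $-\zeta/\psi$ and $\xi$ solve the same Riccati equation on $J$ with the same initial value; use reciprocals if that value is infinite. Therefore $\psi>0$ in $J$, and $\psi$ vanishes at all sensors and at $l$.

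From (11) we get $[\rho(\zeta\,\partial_\mu\psi-\psi\,\partial_\mu\zeta)]'=\rho\psi^2$. Integration shows that $\partial_\mu\psi(l)\ne0$ at $\mu=\lambda$. So $\psi(l)$ changes sign there as a function of $\mu$.

Approximate the coefficients almost everywhere by smooth $\theta_n\in(0,1/\underline a_1]$ and $a_{2,n}\in[\underline a_2,\overline a_2]$. In the exceptional case take $\gamma=0$. In the other cases under (4), use the initial value $(1/n,1)$, which corresponds to $\gamma=n\theta_n(0)$.

By Gronwall's inequality, the solutions of (11) converge uniformly in $x$ and locally uniformly in $\mu$. The sign change persists. After normalization we obtain admissible plants with eigenpairs

$$\mu_n\to\lambda,\qquad \|\psi_n\|=1,\qquad \max_{1\le i\le N}|\psi_n(\bar x_i)|\to0.$$

Let $X_n$ solve the scalar equation with $\mu_n$ in place of $\lambda$. Apply (i) to $z=X_n(t)\psi_n(x)$, with $f=f_0\psi_n$ for (1) and $f=0$ for (2). Letting $n\to\infty$ at fixed $t$ proves the claim. ∎

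**Lemma 3.** *For $z\in\mathcal V$ write $z=z^0+z^1$, where $z^0$ is the $\mathcal E$-orthogonal projection onto $\mathcal V_0$. Then*

$$\max|z^1|\le\max_{1\le j\le N}|z(\bar x_j)|,\qquad \|z^1\|\le\varepsilon\,\mathcal E_q(z)^{1/2}, \tag{12}$$

$$\|z\|\le\Lambda^{-1/2}\mathcal E(z)^{1/2}+\varepsilon\,\mathcal E_q(z)^{1/2}, \tag{13}$$

$$\sum_j\int\rho q_j\,(z-z(\bar x_j))^2dx\le\kappa\eta d\,\mathcal E(z), \tag{14}$$

$$\|Rz\|^2\le4\kappa\eta^2\,\mathcal E(z). \tag{15}$$

*Proof.* Orthogonality makes $\rho a_1z^1_x$ constant on each gap, so $z^1$ is monotone there. Under (4) it also gives $z^1_x(0)=\gamma z^1(0)$, so $|z^1|$ is nondecreasing on the first gap. On every gap, $|z^1|$ is thus bounded by the largest value of $|z|$ at an adjacent sensor. This proves the first bound in (12) and gives

$$\|z^1\|^2\le\sum_{j=1}^N z(\bar x_j)^2\int_{\bar x_{j-1}}^{\bar x_{j+1}}\rho\,dx.$$

For $x\in I_j$ we have $|z(\bar x_j)|\le|z(x)|+(d\int_{I_j}z_x^2)^{1/2}$. Averaging with the weight $q_j$ and using the Cauchy–Schwarz inequality yields

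$$z(\bar x_j)^2\le\Big(\frac1k+\frac d{\underline a_1}\Big)\int_{I_j}(qz^2+a_1z_x^2)\,dx.$$

On $[\bar x_{j-1},\bar x_{j+1}]$, the ratio of two values of $\rho$ is at most $\kappa\underline a_1$. The intervals $I_j$ are disjoint, so the second bound in (12) follows. Together with Lemma 1 and $\mathcal E(z^0)\le\mathcal E(z)$, it gives (13).

On either half of $I_j$ put $v(s)=z(\bar x_j\pm s)-z(\bar x_j)$. There $q_j\le\eta/s$. The bound $v(s)^2\le s\int_0^dv'^2$ gives (14). Hardy's inequality [12],

$$\int_0^dv^2s^{-2}ds\le4\int_0^dv'^2ds\qquad(v(0)=0),$$

gives (15). ∎

Inequality (13) is a quantitative version, uniform over the class, of the known fact that a large potential imitates a Dirichlet condition; see [8, Lemma 2.3].

*Proof of Theorem 1.* (a) We have $z(\bar x_j)z\ge\frac12z^2-\frac12(z-z(\bar x_j))^2$. By (14), (13) and $\mathcal E_q\le2\mathcal E_{q/2}$,

$$\mathcal E(z)+\sum_jz(\bar x_j)\langle q_j,z\rangle\ge\Big(1-\frac{\kappa\eta d}2\Big)\mathcal E_{q/2}(z)\ge(\delta+\overline\phi)\|z\|^2. \tag{16}$$

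Multiplying (1) by $\rho z$ and integrating gives

$$\tfrac12\tfrac d{dt}\|z\|^2\le-\delta\|z\|^2+\|g\|\,\|z\|.$$

Hence $\|z(t)\|\le e^{-\delta t}\|z(0)\|+\delta^{-1}\sup_{[0,t]}\|g\|$.

(b) Apply Lemma 2(ii) with $\phi=\overline\phi$. The choice $f_0=0$ gives $\lambda-\overline\phi\ge\delta$. The choice $X(0)=0$, with $t\to\infty$, gives $G\ge1/(\lambda-\overline\phi)$. Let $\lambda\downarrow\Lambda$. ∎

*Remark 2.* Suppose that the LMIs $\Psi\le0$ of [1, Theorem 1] hold with parameters $K_0,\bar R,\Delta,\delta,\beta_1$. Put $\mu=\pi^2/(4\Delta^2)$ and $a=K_0/(2\mu\bar R)$. Their entries satisfy

$$\Psi_{11}\ge2(\overline\phi+\delta-\mu a),\qquad \Psi_{12}=a_2,\qquad \Psi_{22}=-2(\underline a_1-a).$$

The determinant condition and the arithmetic–geometric mean inequality then force

$$\overline\phi+\delta\le\mu\underline a_1-c\sqrt\mu. \tag{17}$$

In [1], all gaps are shorter than $2\Delta$ and the first is shorter than $\Delta$. Apply (16) to the auxiliary coefficients $a_1\equiv a$, $a_2=0$, $\gamma=0$. For Example 1 with large $K$ and $\nu=0$, it gives $\int(az_x^2-uz)\ge\mu a\int z^2$. The leading $3\times3$ block of $\Psi$ now yields

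$$\frac d{dt}\int z^2+2\delta\int z^2\le\beta_1\int f^2.$$

So whenever that theorem applies, our law satisfies its unweighted estimate, with the same $\delta$ and $\beta_1$ and without the residual term.

*Remark 3.* For a static law that is Lipschitz in $y$, measurement errors can be absorbed into $f$. Their presence in (5) is then no extra requirement. For $c=0$, conditions (3) and equal gaps, the eigenfunction $\sin((N+1)\pi x/l)$ vanishes at every sensor. In that case Theorem 1(b) needs neither measurement errors nor large values of $a_1$.

## V. Main result for a system of hyperbolic type (2)

For $b_1\ge0$, let $\mathcal P(b_1)$ be the class of plants (2) with $b=b(x,t)$ and $|b_t|\le b_1$. The other coefficients are as in Section II-A.

For $\phi=\phi(x,t)$, the *clamped string* is the problem

$$v(t)\in\mathcal V_0,\qquad \tfrac d{dt}\langle v_t,\psi\rangle+\mathcal E(v,\psi)+\langle bv_t-\phi v,\psi\rangle=0\quad(\psi\in\mathcal V_0). \tag{18}$$

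It consists of independent uncontrolled strings on the gaps. Let $\delta_c$ be the supremum of the real numbers $\delta$ for which

$$\|v(t)\|\le M_ce^{-\delta t}\big(\mathcal E(v(0))+\|v_t(0)\|^2\big)^{1/2} \tag{19}$$

holds, with one $M_c$, for all solutions of (18) with coefficients from $\mathcal P(b_1)$.

We say that *shape (8) achieves* a rate if law (7), (8) has that rate for all sufficiently small $d,\eta_0$ and all $K$ above a threshold depending on them.

**Theorem 2.** *Consider (2) under (3) or (4), with any sensor placement.*

*(a) Let $0<\delta<p<\underline b-\delta$ and $\sigma=\sqrt{(p-\delta)(\underline b-p-\delta)}$. Shape (8) achieves rate $\delta$ on the full class if*

$$\Lambda>\overline\phi+\delta(\underline b-\delta)+\Big(\frac r{2\sigma}-\sigma\Big)_+^2+\frac{(\overline b-\underline b)p^2}{4(p-\delta)}. \tag{20}$$

*(b) If any law has rate $\delta$ on the full class, then*

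$$\Lambda\ge\overline\phi+\delta(\overline b-\delta). \tag{21}$$

*Moreover, for every $\omega>0$ with $\overline\phi+\underline b^2/4+\omega^2>\Lambda$,*

$$\delta\le\frac{\underline b}2-\Gamma(\omega),\qquad \Gamma(\omega)=\frac2\pi\,\frac{\omega\hat\omega}{\omega+\hat\omega}\ln\frac{\hat\omega}\omega,\qquad \hat\omega=\sqrt{\omega^2+2r}. \tag{22}$$

*(c) On the class with $\phi=\phi(z,x)$ and arbitrary admissible $b(z,x,t)$, a law with a positive rate exists if and only if $\Lambda>\overline\phi$. In that case shape (8) achieves a positive rate.*

*(d) On $\mathcal P(b_1)$, shape (8) achieves every rate $0<\delta<\delta_c$, and no law has a rate greater than $\delta_c$.*

Part (d) needs one more lemma. Its test function comes from the classical uniqueness proof for weak solutions of wave equations [13].

**Lemma 4.** *Let $z$ solve (2) with $f=0$, with $b=b(x,t)$ and $|b_t|\le b_1$, and with a continuous $\phi(x,t)\in[\underline\phi,\overline\phi]$. Suppose that on $[0,T]$, for some $\beta\le1$,*

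$$Z\le1,\qquad \|z^1\|\le\beta,\qquad |\langle u,\psi\rangle|\le\beta\,\mathcal E(\psi)^{1/2}\quad(\psi\in\mathcal V_0).$$

*Let $v$ solve (18) with $v(0)=z^0(0)$ and $v_t(0)=z_t(0)$. Then $\|z-v\|^2\le C_T\beta$ on $[0,T]$.*

*Proof.* By the energy identity and Gronwall's inequality, the energy of $v$ is at most $C_T$. Put $e=z-v$ and $e^0=e-z^1\in\mathcal V_0$. Then $\|e(0)\|\le\beta$ and $e_t(0)=0$.

Fix $\tau\le T$ and let $\psi(t)=\int_t^\tau e^0ds$. This function satisfies $\mathcal E(\psi)\le C_T$ and $\|\psi\|\le\int_0^\tau\|e\|\,dt+T\beta$. Testing the difference of the two equations with $\psi$ gives

$$\int_0^\tau\big[\langle e_t,e^0\rangle+\mathcal E(e,\psi)+\langle be_t,\psi\rangle-\langle\phi e+u,\psi\rangle\big]dt=0.$$

The integral of the first term is at least $\frac12\|e(\tau)\|^2-C_T\beta$. Since $\mathcal E(z^1,\psi)=0$, that of the second equals $\frac12\mathcal E(\psi(0))\ge0$. That of the third equals

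$$-\langle be,\psi\rangle\big|_{t=0}+\int_0^\tau\big[\langle be,e^0\rangle-\langle b_te,\psi\rangle\big]dt.$$

So the third and fourth integrals are bounded in modulus by $C_T\beta+C_T\int_0^\tau\|e\|^2dt$. The same bound therefore holds for $\|e(\tau)\|^2$, and Gronwall's inequality finishes the proof. ∎

*Proof of Theorem 2.* For real $p,\lambda,s$ put $w=z_t+pz$ and

$$V=\mathcal E_q(z)+(s^2-\lambda)\|z\|^2+\|w\|^2.$$

Differentiate along (2), use (9), and substitute $z_t=w-pz$. This gives

$$\tfrac12\dot V+\delta V=-(p-\delta)\big(\mathcal E_q(z)-\lambda\|z\|^2\big)-\int\rho Q\,dx-\langle(b-\underline b)z_t,w\rangle+\langle Rz+g,w\rangle, \tag{23}$$

where

$$Q=(p-\delta)s^2z^2+mzw+(\underline b-p-\delta)w^2,\qquad m=\lambda-\phi-p(\underline b-p)-s^2.$$

Since $-z_tw\le p^2z^2/4$, we also have

$$-\langle(b-\underline b)z_t,w\rangle\le\tfrac14(\overline b-\underline b)p^2\|z\|^2. \tag{24}$$

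Put $E=\mathcal E_q(z)+\|z_t\|^2$. Then $Z^2\le E\le(1+CK)Z^2$, so it is enough to estimate $E$.

**Part (a).** Choose $\lambda_1\in(0,\Lambda)$ larger than the right side of (20). By (13), $\mathcal E_q(z)\ge\lambda_1\|z\|^2$ for small $\varepsilon$. Set

$$\lambda=\lambda_1-\frac{(\overline b-\underline b)p^2}{4(p-\delta)},\qquad D=\lambda-\overline\phi-\delta(\underline b-\delta).$$

Then $D>0$ and $\sqrt D>r/(2\sigma)-\sigma$, that is, $D+2r<(2\sigma+\sqrt D)^2$. For $s$ slightly below $\sigma+\sqrt D$ we obtain

$$(s-\sigma)^2<D,\qquad D+2r<(s+\sigma)^2.$$

Because $p(\underline b-p)=\sigma^2+\delta(\underline b-\delta)$, we have $m=D+(\overline\phi-\phi)-\sigma^2-s^2$. Hence $|m|<2\sigma s$ for all $\phi\in[\underline\phi,\overline\phi]$, and $Q$ is uniformly positive definite.

The right side of (24) equals $(p-\delta)(\lambda_1-\lambda)\|z\|^2$. So (23) yields

$$\tfrac12\dot V+\delta V\le-(p-\delta)\big(\mathcal E_q(z)-\lambda_1\|z\|^2\big)-\int\rho Q\,dx+\langle Rz+g,w\rangle\le-\alpha E+\langle Rz+g,w\rangle.$$

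Also $C^{-1}E\le V\le CE$. Neither $\alpha>0$ nor $C$ depends on the gain or the shapes.

By (15), $|\langle Rz,w\rangle|\le C\eta E$. For small $\eta$, Young's inequality gives $\dot V+2\delta V\le C\|g\|^2$. This implies (5).

**Part (b).** Take $\phi=\overline\phi$ and $b=\overline b$ in (10). If $\Lambda<\lambda<\overline\phi+\delta(\overline b-\delta)$, the characteristic polynomial is negative at $-\delta$. It then has a real root greater than $-\delta$, contrary to Lemma 2. This proves (21).

For (22) we use Meissner's example of parametric resonance [14]. Take $b=\underline b$ and $\lambda=\overline\phi+\underline b^2/4+\omega^2$. Let $\phi$ be periodic, equal to $\underline\phi$ for a time $\pi/(2\hat\omega)$ and then to $\overline\phi$ for a time $\pi/(2\omega)$.

The function $Y=e^{\underline bt/2}X$ oscillates with frequencies $\hat\omega$ and $\omega$ on these two intervals. Over one period, $(Y,\dot Y)$ passes from $(1,0)$ through $(0,-\hat\omega)$ to $(-\hat\omega/\omega,0)$. So (10) has a Floquet exponent with real part $\Gamma(\omega)-\underline b/2$.

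The monodromy matrix depends continuously on $\phi$ in $L_1$. If $\Gamma(\omega)-\underline b/2>-\delta$, a smooth admissible periodic approximation of $\phi$ therefore contradicts Lemma 2.

**Part (c).** The proof of (21) uses a constant $\phi$. A law with a positive rate also has every smaller positive rate, so (21) gives $\Lambda>\overline\phi$.

Conversely, let $\Lambda>\overline\phi$. By (13), there is $\alpha_0>0$ such that $\mathcal E_q(z)-\overline\phi\|z\|^2\ge\alpha_0\mathcal E_q(z)$ for all small $\varepsilon$. Put $\Phi(z,x)=\int_0^z\phi(\xi,x)\xi\,d\xi$, so that $\underline\phi z^2\le2\Phi\le\overline\phi z^2$. The functional

$$W=E-2\int\rho\Phi\,dx+2p\langle z,z_t\rangle$$

satisfies

$$\tfrac12\dot W=-\langle(b-p)z_t,z_t\rangle-p\big(\mathcal E_q(z)-\langle\phi z,z\rangle\big)-p\langle bz,z_t\rangle+\langle Rz+g,w\rangle.$$

We have $p|\langle bz,z_t\rangle|\le\frac12\underline b\|z_t\|^2+Cp^2\mathcal E_q(z)$. Fix $p>0$ small, independently of the gain and shapes. Then $W$ is equivalent to $E$, and $\frac12\dot W\le-\alpha E+\langle Rz+g,w\rangle$ with $\alpha>0$. We conclude by (15), as in (a).

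**Part (d), sufficiency.** With $b\equiv\underline b$ and constant $\phi$, the high modes of (18) decay exactly at rate $\underline b/2$. So $\delta_c\le\underline b/2$. Fix $\delta<\delta_1<\delta_2<\delta_c$.

Along a given solution, regard $\phi(z(x,t),x,t)$ as a continuous function of $(x,t)$. It suffices to prove uniform decay at rate $\delta$ for these linear closed loops with $g=0$. Indeed, their class is invariant under time shifts, so variation of constants then gives (5). Estimate (19) with rate $\delta_1$ extends to continuous $\phi$ by uniform approximation on bounded time intervals.

Take $\lambda=s=0$ and $p=\underline b/2$, so that $V=\mathcal E_q(z)+\|w\|^2$. For $\varepsilon\le1$ this functional is equivalent to $E$. By (23), (24) and (15),

$$\tfrac12\dot V+\tfrac12\underline bV\le C\|z\|\,\|w\|+C\|z\|^2+C\eta V.$$

For small $\eta$ this gives

$$\dot V+2\delta_2V\le C\|z\|^2. \tag{25}$$

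In particular $V(t)\le C_TV(0)$ on $[0,T]$.

For $\psi\in\mathcal V_0$, (14) gives $\langle q\psi,\psi\rangle\le\kappa\eta d\,\mathcal E(\psi)$. Together with (9) and (15), this shows for $\eta\le1$ that

$$|\langle u,\psi\rangle|\le C\sqrt\eta\;\mathcal E_q(z)^{1/2}\mathcal E(\psi)^{1/2}.$$

By (12), Lemma 4 applies after scaling $z$, with $\beta=C(\varepsilon+\sqrt\eta)$. Combining it with (19) gives

$$\|z(t)\|^2\le(Ce^{-2\delta_1t}+C_T\beta)V(0),\qquad 0\le t\le T.$$

Integration of (25) now yields

$$V(T)\le(Ce^{-2\delta_1T}+C_T\beta)V(0).$$

Choose $T$ with $Ce^{-2\delta_1T}\le\frac12e^{-2\delta T}$. Then take $\varepsilon,\eta$ so small that $C_T\beta\le\frac12e^{-2\delta T}$. Thus $V(T)\le e^{-2\delta T}V(0)$, and iteration proves the required decay.

**Part (d), necessity.** Let a law have rate $\delta$ on $\mathcal P(b_1)$. We prove (19). By linearity it suffices to treat a solution $v$ of (18) supported in one gap $J$.

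Replace $a_1$ by the $\mathcal C^1$ function $a_{1,n}=a_1+n\operatorname{dist}(x,J)^2$. Under (4), if $J$ is not the first gap, also set $\gamma=1$. On $J$ the weight changes only by a constant factor, bounded above and below uniformly. So $v$ still solves (18), with uniformly equivalent energy.

Let $z_n$ solve the modified plant on $[0,l]$, with $u=f=0$ and the initial data of $v$. Its energy is bounded on $[0,T]$ uniformly in $n$. The integral of $1/a_{1,n}$ over $[0,l]\setminus J$ tends to zero. If $J$ is not the first gap, then $z_n(0,t)\to0$ uniformly: this is trivial under (3), and follows from $a_{1,n}(0)\to\infty$ under (4).

Integrate $\partial_xz_n$ from the ends of $[0,l]$ towards $J$ and apply the Cauchy–Schwarz inequality. It follows that $z_n(\bar x_j,t)\to0$ at every sensor, uniformly on $[0,T]$.

By the first bound in (12) and Lemma 4, $z_n\to v$ in $C([0,T];L_2)$. Apply Lemma 2(i) to $z_n$ and pass to the limit. This gives (19) with $M_c=CM$, independently of $T$. Hence $\delta\le\delta_c$. ∎

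*Remark 4.* In two regimes (20) reduces to the strict form of (21), so these explicit conditions are exact up to the case of equality:

- $\underline b=\overline b$, $\delta<\underline b/2$ and $2r\le(\underline b-2\delta)^2$, with $p=\underline b/2$;
- $\delta<\underline b/3$ and $r\le2\delta(\underline b-3\delta)$, with $p=2\delta$.

**Corollary 1.** *Under (3), let $N^*$ be the least number of sensors for which some placement and some law give a positive rate.*

*(i) Let $\overline\phi>0$. For (1), and for (2) with $\phi=\phi(z,x)$, we have $N^*=\lfloor l/L(\overline\phi)\rfloor$.*

*(ii) For the full class (2) with $\phi\in[-r,r]$, the other bounds fixed and $r\to\infty$,*

$$\Big(\frac2\pi-o(1)\Big)\frac{lr}{\pi\underline b\sqrt{\underline a_1}}\le N^*\le(1+o(1))\frac{lr}{\pi\underline b\sqrt{\underline a_1}}.$$

*Proof.* We have $L(\Lambda)=h\ge l/(N+1)$, with equality for equal gaps. So $\Lambda>\overline\phi$ is attainable exactly when $N+1>l/L(\overline\phi)$. This proves (i); for $N=0$ the preceding proofs apply with $q=0$ and $\varepsilon=\eta=0$.

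For (ii), rescaling $\xi$ by $\sqrt\lambda$ shows that $L(\lambda)\sim\pi\sqrt{\underline a_1/\lambda}$ as $\lambda\to\infty$. With $p=\underline b/2$ and $\delta\downarrow0$, the right side of (20) tends to $r^2/\underline b^2+O(1)$. This gives the upper bound.

For the lower bound, fix $0<\vartheta<1$ and put $\omega=2\vartheta r/(\pi\underline b)$. Then $\Gamma(\omega)\to\underline b/(2\vartheta)>\underline b/2$. By (22), a positive rate requires $\Lambda\ge\omega^2$ for large $r$. Let $\vartheta\uparrow1$. ∎

## VI. Well-posedness of the closed-loop system

Let $\mathcal A$ be the positive self-adjoint operator associated with $\mathcal E$ in the weighted space $L_2$. Then $\mathcal D(\mathcal A^{1/2})=\mathcal V\subset C[0,l]$.

### A. The closed-loop system (1), (7)

The map $z\mapsto\phi(z,\cdot,t)z+u+f$ from $\mathcal V$ to $L_2$ is continuous in $t$, Lipschitz on bounded sets and of linear growth. Also $\|\mathcal A^{1/2}e^{-t\mathcal A}\|\le t^{-1/2}$. The contraction principle and Gronwall's inequality give a unique global mild solution in $C([0,\infty);\mathcal V)$ for $z(0)\in\mathcal V$; compare [15, Ch. 6].

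### B. The closed-loop system (2), (7)

The equation $z_{tt}+\mathcal Az=0$ generates a unitary group on $\mathcal V\times L_2$. The map

$$(z,z_t)\mapsto\phi(z,\cdot,t)z-b(z,\cdot,t)z_t+u+f$$

from this space to $L_2$ has the same three properties. So every initial state of finite energy gives a unique global solution in $C([0,\infty);\mathcal V)\cap C^1([0,\infty);L_2)$. The same argument on $\mathcal V_0$ treats (18).

In both cases the right side is continuous in time with values in $L_2$. The energy identities used above hold for finite spectral projections, and pass to the limit in integrated form.

## VII. Examples

We take the bounds of [1, Section VII]: $l=1$, conditions (3), $\underline a_1=0.5$, $|a_2|\le5$ and $|\phi|\le5$. As in the theorems of [1], no upper bound on $a_1$ is used. Then

$$L(\lambda)=\int_0^\infty\frac{d\xi}{\xi^2+5\xi+\lambda/2}.$$

### A. System (1)

Here

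$$L(5)=\frac1{\sqrt{15}}\ln\frac{5+\sqrt{15}}{5-\sqrt{15}}\approx0.533.$$

So $N^*=1$, and one sensor at the midpoint suffices. By (17), the LMIs of [1] require $\pi/(2\Delta)>5+\sqrt{35}$, hence at least seven sensors. With the better Wirtinger constant for centred sensors, $\mu=\pi^2/\Delta^2$, they would still require at least four.

### B. System (2)

Let $1\le b\le5$. This interval is printed in [1] with negative signs, contrary to the assumption $b>0$ made there.

For $p=1/2$ and $\delta\downarrow0$, the right side of (20) tends to $25.75$. Since $L(25.75)\approx0.311>1/4$, three equally spaced sensors suffice.

One sensor does not suffice for any law. Indeed, $L(7)\approx0.482<1/2$ gives $\Lambda<7$. Then (22) applies with $\omega^2=1.75$, and $\Gamma(\omega)\approx0.579>\underline b/2$. We do not decide the case of two sensors.

The hyperbolic LMIs of [1] are infeasible here for every $N$. Their entries satisfy $\bar\Psi_{23}=a_2$, $\bar\Psi_{22}>-\underline a_1/2$ and, when feasible, $\bar\Psi_{33}>-2\underline b$. They therefore require $c^2<\underline a_1\underline b$.

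## VIII. Conclusions

A static law with suitable shapes acts like a clamp at each sensor. In the sense of (5), no causal law has a better limiting rate for the full parabolic class or for the hyperbolic classes $\mathcal P(b_1)$. For strings with a time-independent reaction coefficient, the stabilizability threshold coincides with the parabolic one. Time variation of that coefficient raises the order of the necessary number of sensors from $\sqrt r$ to $r$.

We have no closed formula for $\delta_c$ in general, and the factor $\pi/2$ in Corollary 1(ii) remains open. The gain used with shape (8) is exponential in $k/\eta_0$, and we do not claim that it is minimal.
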